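\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\wt}{\mathrm{wt}}
\newcommand{\crs}{\mathrm{cr}}

\begin{document}

\title{Nearly linearizable cases of the quadratic shortest path problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An instance of the quadratic shortest path problem (QSPP) is linearizable if some vector of arc weights reproduces the cost of every $s$-$t$ path.
The known algorithms for directed acyclic graphs decide whether such a vector exists, and give no guarantee when it does not.
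We study the smallest worst-case error $\delta$ with which arc weights can reproduce the path costs.

For every instance on an acyclic digraph whose paths have at most $\ell$ arcs, we compute in polynomial time arc weights with error $\mathcal{O}(\delta\log \ell)$, and a path whose cost is within $\mathcal{O}(\delta\log \ell)$ of the optimum.
We also show that the logarithm is essentially best possible.
For every $\gamma>0$, neither task admits a factor $(\log n)^{1-\gamma}$ on series-parallel digraphs with $n$ vertices, unless NP has randomized quasi-polynomial algorithms.

Further, if the path costs are linear up to a relative error $\varepsilon$ that is at most a small multiple of $1/\log\ell$, then we obtain a $(1+\mathcal{O}(\varepsilon\log\ell))$-approximation.
Finally, we derive a full-dimensional class of instances on acyclic digraphs that contains all linearizable ones and is solvable exactly in polynomial time.
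\end{abstract}

\section{Introduction}

In the quadratic shortest path problem (QSPP) a path pays a weight for each of its arcs and an interaction cost for each pair of its arcs, and one looks for a cheapest path between two given vertices.
Rostami et al.~\cite{Rostami18} prove that the problem has no approximation algorithm unless P=NP.
Much attention has therefore gone to special cases. The most prominent one consists of the \emph{linearizable} instances, in which the costs of all paths agree with those of an instance of the shortest path problem (SPP).

Hu and Sotirov \cite{HS18} give an algorithm that recognizes linearizable instances on directed grid graphs.
In \cite{HS21} they extend it to all directed acyclic graphs (DAGs), with running time $\mathcal{O}(nm^3)$ for $n$ vertices and $m$ arcs.
\c{C}ela et al.~\cite{Cela25} reduce the running time to $\mathcal{O}(m^2)$, and also treat costs of higher order.
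On digraphs with cycles the recognition problem is coNP-complete, see \cite{Cela21}.

All these results concern exact equality. Linearizability imposes linear equations on the data, so it is typically destroyed by an arbitrarily small perturbation.
To use linearization on a general instance, one wants the SPP instance that is \emph{closest} to it.
Let $\delta$ be the smallest number for which some vector of arc weights reproduces the cost of every path up to an error $\delta$.
This is a Chebyshev approximation problem with exponentially many constraints, and evaluating the error of a single vector is already as hard as the QSPP.
We ask how close to $\delta$ one can get in polynomial time, and how well one can solve the QSPP in terms of $\delta$.

To the best of our knowledge, the available tools lose a polynomial factor.
The pseudo-linearization vector from \cite{HS18} can have error $\ell\delta$, where $\ell$ is the length of a longest path, see Example~\ref{ex:grid}.
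Interpolating the costs on an approximate barycentric spanner of Awerbuch and Kleinberg \cite{AK} gives error at most $(2m+1)\delta$.
For arbitrary cost functions given by an oracle, a polynomial loss is unavoidable.
Namely, Chierichetti et al.~\cite{CDDK} show that polynomially many queries cannot achieve a factor $o(\sqrt{n/\log n})$ for set functions on $n$ elements, and subsets are the paths in a chain of $n$ two-way choices.
For quadratic costs we show that the right factor is logarithmic.\\

\noindent
\textbf{Main results and outline.}\\
In Section \ref{sec:form}, we define the distance $\delta$ to linearizability.
Lower bounds are given in Section \ref{sec:hard}.
On digraphs with cycles, no finite multiple of $\delta$ can be guaranteed for the error of the computed weights unless P=NP.
On series-parallel digraphs, Theorem \ref{thm:hard} rules out the factor $(\log n)^{1-\gamma}$ for every $\gamma>0$, unless NP has randomized quasi-polynomial algorithms.

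In Section \ref{sec:model}, we introduce a linear model of polynomial size for the QSPP on a DAG.
The model splits paths recursively at their midpoints.
This idea is used by Chekuri and P\'al \cite{CP}, Li et al.~\cite{LXZ} and Makarychev et al.~\cite{MOT} for other nonlinear path problems.
Their algorithms treat a subpath separately for each sequence of splits above it, and need quasi-polynomial time on general graphs.
We merge all these copies, and we bound the resulting error by $2\delta$ per level.

Our main result is Theorem \ref{thm:main} in Section \ref{sec:alg}.
Let $h=\lceil\log_2\ell\rceil$. For every QSPP instance on a DAG, we find in polynomial time arc weights with error at most $(10h+1)\delta$, and a path of cost at most $\OPT+(10h+2)\delta$.
In the same section we replace $\delta$ by the distance to the adjacent QSPP, we treat relative errors, and we obtain a new polynomially solvable case.

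\section{Problem formulation}\label{sec:form}

Let $G=(V,A)$ be a digraph without parallel arcs, with $|V|=n$ and $|A|=m$. Let $s\neq t$ be vertices such that $t$ is reachable from $s$.
Paths do not repeat vertices, and we identify a path with its characteristic vector in $\{0,1\}^m$.
An instance $\mathcal{I}=(G,s,t,c,Q)$ of the QSPP has a rational vector $c$ and a rational symmetric matrix $Q=(q_{ef})$ with zero diagonal, both indexed by $A$.
The cost of an $s$-$t$ path $P$ is
\[
C(P)=P^{\T}QP+c^{\T}P,
\]
and $\OPT$ denotes the minimum cost.
In \cite{HS18} the data are nonnegative. Our hard instances have this property, but our algorithms do not need it.

The \emph{error} of a vector $c'\in\R^m$ is $\max_P|C(P)-c'^{\T}P|$, where $P$ ranges over the $s$-$t$ paths. The \emph{distance to linearizability} of $\mathcal I$ is
\[
\delta:=\min_{c'\in\R^m}\ \max_P\ |C(P)-c'^{\T}P|.
\]
A constant is a linear function of the path, since it can be placed on the arcs leaving $s$.
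On a DAG, a vector that is nonnegative on all $s$-$t$ paths is equivalent to a nonnegative vector, by the usual passage to reduced costs.
So for nonnegative data on a DAG, we have $\delta=0$ exactly when $\mathcal I$ is linearizable in the sense of \cite{HS18}. Moreover, any vector can then be made nonnegative by at most doubling its error.

The following example shows that an exact linearization algorithm need not be stable.

\begin{example}\label{ex:grid}{\rm
Consider the directed grid graph $G_{p,p}$ with $p\geq3$. Its arcs lead from $v_{i,j}$ to $v_{i+1,j}$ and to $v_{i,j+1}$, and $s=v_{1,1}$, $t=v_{p,p}$.
Let $c=0$. Set $2q_{ef}=1$ for $e=(v_{i,1},v_{i,2})$ and $f=(v_{i+1,p-1},v_{i+1,p})$, where $i=1,\ldots,p-1$, and let all other pairs have no interaction.
Every path has cost zero or one, so $\delta\leq 1/2$.

The pseudo-linearization vector of \cite{HS18} interpolates $C$ on certain critical paths, each of which has at most one vertical arc in the columns $2,\ldots,p-1$.
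Such a path has cost one if it has such an arc, and cost zero otherwise.
Hence the vector has weight one on these vertical arcs and weight zero elsewhere.
It assigns $p-1$ to the path that descends the whole second column, whose cost is zero.
Its error is thus at least $\ell\delta$, where $\ell=2p-2$.}
\end{example}

\section{Complexity results}\label{sec:hard}

In Section \ref{sec:cycles} we explain why our algorithms are restricted to DAGs.
In Section \ref{sec:sp} we show that an almost logarithmic loss is necessary on DAGs.

\subsection{Digraphs with cycles}\label{sec:cycles}

An algorithm whose error is a finite multiple of $\delta$ has error zero on linearizable instances.
It does not have to recognize these instances, so the next result is not immediate from \cite{Cela21}.

\begin{proposition}\label{prop:cycles}
If a polynomial-time algorithm returns a vector of error zero for every linearizable QSPP instance, then P=NP.
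\end{proposition}
\begin{proof}
Given a digraph $H$ with distinct vertices $s_1,t_1,s_2,t_2$, it is NP-complete to decide whether there are vertex-disjoint $s_i$-$t_i$ paths $P_i$ ($i=1,2$), see \cite{FHW}.
Assume that such a solution exists. We show how to find one.

Delete the arcs that enter $s_1$ or $s_2$ or leave $t_1$ or $t_2$, and let $e$ be an arc leaving $s_2$.
Form $G$ by adding the arcs $a=(t_1,s_2)$, $b=(s_1,s_2)$ and $b'=(t_1,t_2)$.
Take $s=s_1$, $t=t_2$, $c=0$, and let $q_{ae}=q_{ea}=1$ be the only nonzero entries of $Q$.
The $s$-$t$ paths through $a$ correspond to the solutions.
If all solutions use $e$, or if none does, then the instance is linearizable.
In these two cases, the paths $P_1aP_2$, $P_1b'$ and $bP_2$ show that the returned vector $c'$ has $c'_a-c'_b-c'_{b'}$ equal to two and to zero, respectively.

So if the algorithm returns a vector for which this number is two, then some solution uses $e$. We then record $e$, delete $s_2$, and let the other end of $e$ be the new $s_2$.
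Otherwise some solution avoids $e$, and we delete $e$.
Repeating this until $t_2$ is reached gives the path $P_2$ of a solution, and a graph search gives $P_1$.
\end{proof}

\subsection{Series-parallel digraphs}\label{sec:sp}

We build an instance with $D$ levels, each of which contains copies of a two-player game.
The levels add up to a gap of about $D$ between yes- and no-instances. Their contributions to $\delta$, however, telescope.
Recursive compositions of games are used by Halperin and Krauthgamer \cite{HK} for the group Steiner problem.
Our games are assembled from standard parts: the arithmetization of \cite{BFL}, the degree reduction of \cite{Shen}, and the two-player simulation of \cite{FRS}.
Passing a claim along a line is a device from interactive proofs, see e.g., \cite{GKR}.

In a \emph{game}, a pair of questions is drawn at random, each player answers his own question, and a predicate of the questions and answers decides whether the players win.
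The \emph{value} is the largest winning probability. We use three known results.
\begin{itemize}
\item[(R1)] Deciding satisfiability of 3-CNF formulas with at most one satisfying assignment is NP-hard under randomized polynomial-time reductions \cite{VV}.
\item[(R2)] Let $\F$ be a prime field with $|\F|>2\Delta+1$. Every polynomial $p:\F^k\to\F$ of total degree at most $\Delta$ satisfies
\begin{equation}\label{eq:ldt}
p(x)=\sum_{i=1}^{\Delta+1}(-1)^{i+1}\binom{\Delta+1}{i}p(x+iy)\qquad (x,y\in\F^k).
\end{equation}
If a function violates \eqref{eq:ldt} for a fraction $\eta<1/(2(\Delta+2)^2)$ of the pairs $(x,y)$, then it differs from such a polynomial on at most a fraction $2\eta$ of the points \cite{RS}.
\item[(R3)] If a game has value at most $1-\eta$ and at most $2^a$ pairs of answers, then its $N$-fold parallel repetition has value at most $(1-\eta^3/6000)^{N/a}$. This is the theorem of Raz \cite{Raz} in the form given by Holenstein \cite{Hol}.
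\end{itemize}

Fix a formula as in (R1), where literals may be repeated within a clause.
By adding variables that are fixed by unit clauses, we assume that the variables are indexed by $\{0,1\}^r$. For every variable we add a clause stating that it is zero or one.
Let $k=3r+3$, $\Delta=2k$ and $D=k^{\nu}$, where the integer constant $\nu\geq1$ is chosen later. We assume that $k$ is large in terms of $\nu$.
Let $\F$ be a prime field with $16kD\leq|\F|\leq32kD$. In particular, $D\leq|\F|\leq 2^k$.

Write $z\in\F^k$ as $(z^1,z^2,z^3,b_1,b_2,b_3)$ with $z^i\in\F^r$.
Let $\Phi$ be the multilinear polynomial whose value at $z\in\{0,1\}^k$ is one if the formula contains the clause ``variable $z^i$ equals $b_i$ for some $i\in\{1,2,3\}$'', and zero otherwise.
For a polynomial $p$, put $L_ip=(1-z_i)\,p|_{z_i=0}+z_i\,p|_{z_i=1}$.
Consider the following identities for a tuple $\Pi=(p_0,\ldots,p_{k+1})$ of polynomials in $k$ variables:
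\begin{equation}\label{eq:ident}
\begin{aligned}
&p_0(z)=p_0(z^1,0), && p_0=L_ip_0\quad(i=1,\ldots,r),\\
&p_1(z)=\Phi(z)\prod_{i=1}^3\bigl(p_0(z^i,0)-b_i\bigr),\quad && p_{i+1}=L_ip_i\quad (i=1,\ldots,k),\qquad p_{k+1}=0.
\end{aligned}
\end{equation}
The first line says that $p_0$ is the multilinear extension of an assignment of field elements to the variables.
The other polynomials are determined by $p_0$, and $p_{k+1}$ is the multilinear polynomial that agrees with $p_1$ on $\{0,1\}^k$.
It vanishes exactly when the assignment is Boolean and satisfies the formula.
Thus \eqref{eq:ident} has no solution if the formula is unsatisfiable, and otherwise it has a unique solution $\Pi^*$.
Since $L_i$ does not increase the degree, all polynomials in $\Pi^*$ have degree at most $\Delta$.

A \emph{claim} is a pair $(a,v)\in\F^k\times\F^{k+2}$. It is \emph{true} if the formula is satisfiable and $\Pi^*(a)=v$, and \emph{false} otherwise.

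\begin{lemma}\label{lem:game}
There is a constant $\alpha$, independent of $\nu$, such that for every claim one can construct in time $2^{k^\alpha}$ a game with the following properties.
Every question specifies a nonempty list of at most $k^\alpha$ points of $\F^k$, and an answer assigns an element of $\F^{k+2}$ to each entry of the list.
If the claim is true, then the players always win by answering according to $\Pi^*$.
If the claim is false, then the value is at most $1/D$.
\end{lemma}
\begin{proof}
We first test a table $T:\F^k\to\F^{k+2}$ in two steps.
In the first step, check \eqref{eq:ldt} for all components of $T$ at a random pair $(x,y)$.
In the second step, check \eqref{eq:ident} at a random point $z$, and check that the value at $a$ is $v$.
This needs values at $2k+5$ points, and we compute each of them from the right-hand side of \eqref{eq:ldt} with a new random $y$.
So every query in the second step is uniformly distributed. The test is nonadaptive and makes $\mathcal O(k^2)$ queries.
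If the claim is true, then it always accepts $\Pi^*$.

Let the claim be false, and put $\eta=1/(8(k+2)(2k+5)(\Delta+1))$.
Suppose that the first step rejects $T$ with probability less than $\eta$.
By (R2), $T$ differs from a tuple $\Pi$ of polynomials of degree at most $\Delta$ on at most a fraction $2\eta(k+2)$ of the points.
With probability at least $3/4$, the second step therefore works with the values of $\Pi$.
Either $\Pi(a)\neq v$, or $\Pi$ violates an identity in \eqref{eq:ident}.
A violated identity has degree at most $7k$, so it holds at $z$ with probability at most $7k/|\F|\leq1/4$.
Hence the second step rejects with probability at least $1/2$. In any case, $T$ is rejected with probability at least $\eta$.

Now send the random choices of the test to the first player, who answers all its queries. Send a random one of the queried points to the second player.
The players win if the test accepts the first answer, and the two answers agree at every occurrence of that point.
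A strategy of the second player is a table. Whenever the test rejects this table, an accepted answer of the first player differs from it at some query.
Thus a false claim gives value $1-\Omega(k^{-5})$.
There are $2^{\mathcal O(k^4)}$ pairs of answers, so by (R3) it suffices to repeat the game $\mathcal O(k^{20})$ times in parallel.
\end{proof}

Consider a claim $(a,v)$, and a question of its game with points $a_1,\ldots,a_L$.
A \emph{reply} is a list $u_1,\ldots,u_L$, where each $u_i$ is a $(k+2)$-tuple of univariate polynomials of degree at most $\Delta$ with $u_i(0)=v$.
It represents the answer $u_1(1),\ldots,u_L(1)$.
A \emph{challenge} is a pair $(i,\tau)\in\{1,\ldots,L\}\times\F$. It turns the reply into the new claim
\[
\bigl(a+\tau(a_i-a),\,u_i(\tau)\bigr).
\]
Suppose that the formula is satisfiable. We call the reply \emph{honest} if $u_i(\tau)=\Pi^*(a+\tau(a_i-a))$ for all $i$ and $\tau$.
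If $(a,v)$ is true, then the honest reply exists, and it produces only true claims.
Distinct polynomials of degree at most $\Delta$ agree on at most $\Delta\leq|\F|/(8D)$ points, which gives two facts.
\begin{itemize}
\item[(F1)] If a reply is not honest, then at least a fraction $1/(2k^\alpha)$ of the challenges produce false claims.
\item[(F2)] If $(a,v)$ is false, then at most a fraction $1/D$ of the challenges produce true claims. Indeed, every $u_i$ is then wrong at $\tau=0$.
\end{itemize}

We now define a \emph{block} for every claim and every depth $j=0,\ldots,D$. A block of depth zero is a single arc.
A block of depth $j\geq1$ is the series composition of an \emph{entry arc} and one \emph{stage} for each question of either player in the game of its claim.
A stage is the parallel composition of one \emph{branch} for each reply.
A branch is the series composition of a \emph{reply arc} and, for each challenge, a new copy of the block of depth $j-1$ for the resulting claim.
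These copies are the \emph{children} of the block.
The digraph $G$ is the parallel composition of the blocks of depth $D$ for the claims $(0,v)$, $v\in\F^{k+2}$.

Let $\pi(\omega)$ be the probability that question $\omega$ is asked in the game under consideration, and $\pi(\omega,\omega')$ the probability of a pair of questions.
Blocks of depth $D$ have weight one.
If the stage of $\omega$ in a block $B$ has $N$ challenges, then each child in that stage has weight $\wt(B)\pi(\omega)/(2N)$.
For every $s$-$t$ path and every $j$, the traversed blocks of depth $j$ then have total weight one.

Take $c=0$. Let $e$ and $f$ be reply arcs of one block $B$ that belong to a question $\omega$ of the first player and a question $\omega'$ of the second player.
If the represented answers lose, then set $2q_{ef}=\wt(B)\pi(\omega,\omega')$. All other pairs have no interaction.
A path $P$ through $B$ selects one answer for each question. Let $\lambda(B,P)$ be the probability that these strategies lose. Then
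\begin{equation}\label{eq:cost}
C(P)=\sum_B\wt(B)\lambda(B,P),
\end{equation}
where the sum is over the blocks of depth at least one that $P$ traverses.

\begin{lemma}\label{lem:gap}
If the formula is unsatisfiable, then $\OPT\geq D-1$. If it is satisfiable, then $\OPT=0$ and $\delta\leq8k^\alpha$.
\end{lemma}
\begin{proof}
In the first case all claims are false. So $\lambda(B,P)\geq1-1/D$ for every term of \eqref{eq:cost}.
In the second case, start with the claim $(0,\Pi^*(0))$ and take honest replies throughout. This path has cost zero.

To bound $\delta$, let $c'$ have weight $\wt(B)$ on the entry arc of each block $B$ with a false claim, and weight zero elsewhere.
Fix a path $P$. Among the blocks of depth $j$ that $P$ traverses, consider those with a true claim.
Let $w_j$ be their total weight, and for $j\geq1$ let $\lambda_j$ be their contribution to \eqref{eq:cost}.
Blocks with a false claim have $1-1/D\leq\lambda(B,P)\leq1$. Hence
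\[
-1\leq C(P)-c'^{\T}P\leq\sum_{j=1}^D\lambda_j .
\]
In a block $B$ with a true claim, $\lambda(B,P)$ is at most the sum of $\pi(\omega)$ over the questions $\omega$ whose reply is not honest.
By (F1), the traversed children of $B$ with a false claim thus have total weight at least $\wt(B)\lambda(B,P)/(4k^\alpha)$.
Together with (F2) this gives
\[
w_{j-1}\leq w_j-\frac{\lambda_j}{4k^\alpha}+\frac1D .
\]
Summing over $j$ yields $\sum_j\lambda_j\leq4k^\alpha(w_D-w_0+1)\leq8k^\alpha$.
\end{proof}

\begin{theorem}\label{thm:hard}
Let $0<\gamma<1$. Suppose that, for all instances with nonnegative data on series-parallel digraphs, a polynomial-time algorithm finds a vector of error at most $(\log_2n)^{1-\gamma}\delta$.
Then every problem in NP has a randomized quasi-polynomial algorithm.
The same holds for an algorithm that finds a path of cost at most $\OPT+(\log_2n)^{1-\gamma}\delta$.
\end{theorem}
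\begin{proof}
A shortest path for a vector of error $\eta$ has cost at most $\OPT+2\eta$.
In both cases we can therefore find a path of cost at most $\OPT+2(\log_2n)^{1-\gamma}\delta$.

The numbers of questions, replies and challenges in a block are $2^{k^{\mathcal O(1)}}$, with an exponent that does not depend on $\nu$.
So $\log_2n\leq Dk^\beta$ for a constant $\beta$ independent of $\nu$.
The instance is constructed in time $2^{k^{\mathcal O(\nu)}}$, which is quasi-polynomial in the size of the formula.
Choose $\nu>(\alpha+\beta)/\gamma$. If the formula is satisfiable, then by Lemma \ref{lem:gap} we find a path of cost at most
$16k^{(\nu+\beta)(1-\gamma)+\alpha}<D-1$.
If it is unsatisfiable, then no such path exists. The result follows from (R1).
\end{proof}

\section{A linear model for the QSPP on DAGs}\label{sec:model}

From now on $G$ is acyclic. Let $\ell\geq2$ be an upper bound on the number of arcs of an $s$-$t$ path, with $\ell\le n$, and let $h=\lceil\log_2\ell\rceil$.
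In this section we construct a polytope $K$, a linear map $\phi$ from $K$ onto the path polytope, and a linear function $\Lambda$ on $K$.
We then prove that $\Lambda$ is close to \emph{every} linear function that is close to $C$. The construction does not use such a function.

A \emph{segment} is a pair $\sigma=(u,v)$ such that $v$ is reachable from $u$. We allow $u=v$, with the trivial path whose vector is zero.
Let $F_\sigma$ be the convex hull of the $u$-$v$ paths.
For a number $x\geq0$, the condition $y\in xF_\sigma$ says that $y$ is a nonnegative $u$-$v$ flow of value $x$, so it is linear in $(x,y)$.
The segment is \emph{short} if $u=v$ or $(u,v)\in A$. In that case $E_\sigma$ denotes the $u$-$v$ path with at most one arc.
For every segment we fix an arbitrary $u$-$v$ path $W_\sigma$, called its \emph{reference path}.

A \emph{split} of the segment $(u,w)$ is a triple $\mu=(u,v,w)$ whose \emph{halves} $\mu^-=(u,v)$ and $\mu^+=(v,w)$ are segments.
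A sequence of segments or splits is a \emph{chain} if it starts at $s$, ends at $t$, and each entry starts where the previous one ends.
Since $G$ is acyclic, any choice of paths for the segments of a chain concatenates to an $s$-$t$ path.

The model has variables $x^j_\mu\in\R$ and $y^j_\mu,z^j_\mu\in\R^m$ for all splits and $j=1,\ldots,h$. It also has variables $X^j_\sigma\in\R$ and $Y^j_\sigma\in\R^m$ for all segments and $j=0,\ldots,h$.
Let $K$ be the set of nonnegative points $\xi=(x,y,z,X,Y)$ that satisfy, for $j=1,\ldots,h$,
\begin{align}
&y^j_\mu\in x^j_\mu F_{\mu^-},\qquad z^j_\mu\in x^j_\mu F_{\mu^+},\label{eq:K1}\\
&(X^j_\sigma,Y^j_\sigma)=\sum_{\mu\text{ split of }\sigma}(x^j_\mu,\ y^j_\mu+z^j_\mu),\label{eq:K2}\\
&(X^{j-1}_\sigma,Y^{j-1}_\sigma)=\sum_{\mu:\,\mu^-=\sigma}(x^j_\mu,y^j_\mu)+\sum_{\mu:\,\mu^+=\sigma}(x^j_\mu,z^j_\mu),\label{eq:K3}
\end{align}
together with the boundary conditions
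\begin{equation}\label{eq:K4}
\begin{aligned}
&X^h_{(s,t)}=1, && X^h_\sigma=0\ \text{ for }\sigma\neq(s,t),\\
&Y^0_\sigma=X^0_\sigma E_\sigma\ \text{ for short }\sigma,\qquad && X^0_\sigma=0\ \text{ for all other }\sigma.
\end{aligned}
\end{equation}
There are $\mathcal O(n^3mh)$ variables. The set $K$ is bounded, because $\sum_\sigma X^j_\sigma=2^{h-j}$.
Put
\[
\phi=\phi(\xi):=Y^h_{(s,t)}\in F_{(s,t)},\qquad \psi_j:=\sum_\sigma X^j_\sigma W_\sigma .
\]
By \eqref{eq:K1}--\eqref{eq:K4}, we have $Y^j_\sigma\in X^j_\sigma F_\sigma$ and $\phi=\sum_\sigma Y^j_\sigma$ for every $j$.
Finally, define
\[
\Lambda(\xi):=c^{\T}\phi+\sum_{j=1}^h\Lambda_j,\qquad
\Lambda_j:=2\sum_\mu\Bigl((y^j_\mu)^{\T}QW_{\mu^+}+W_{\mu^-}^{\T}Qz^j_\mu-x^j_\mu W_{\mu^-}^{\T}QW_{\mu^+}\Bigr).
\]
In words, we replace the interaction $2a^{\T}Qb$ between the two halves of a split by its tangent plane at the reference paths.
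The omitted remainder is $2(a-W_{\mu^-})^{\T}Q(b-W_{\mu^+})$.

For the analysis, let $c',d\in\R^m$ be any vectors such that
\begin{equation}\label{eq:close}
|C(P)-c'^{\T}P|\leq d^{\T}P\qquad\text{for every $s$-$t$ path }P,
\end{equation}
and define $g(x):=x^{\T}Qx+(c-c')^{\T}x$ for all $x\in\R^m$.
We first show that the remainders along a whole chain can be bounded at once.

\begin{lemma}\label{lem:signs}
Let $\mu_1,\ldots,\mu_r$ be a chain of splits, and let $a_i\in F_{\mu_i^-}$ and $b_i\in F_{\mu_i^+}$. Then
\[
\Bigl|\sum_{i=1}^r(a_i-W_{\mu_i^-})^{\T}Q(b_i-W_{\mu_i^+})\Bigr|\leq d^{\T}\sum_{i=1}^r\bigl(a_i+b_i+W_{\mu_i^-}+W_{\mu_i^+}\bigr).
\]
\end{lemma}
\begin{proof}
Both sums are affine in each $a_i$ and in each $b_i$ separately, so we may assume that these vectors are paths.
Put $\alpha_i=a_i-W_{\mu_i^-}$ and $\beta_i=b_i-W_{\mu_i^+}$, and let $o$ be half of the vector sum on the right-hand side.
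Let $\zeta_1,\ldots,\zeta_r$ be independent uniform signs, and consider
\[
Z_\pm=o+\tfrac12\sum_i\zeta_i(\alpha_i\pm\beta_i).
\]
On each half of each split, $Z_\pm$ follows either the given path or the reference path.
Thus $Z_+$ and $Z_-$ are random $s$-$t$ paths with mean $o$, and \eqref{eq:close} gives $|\E g(Z_\pm)|\leq d^{\T}o$.
On the other hand,
\[
\E g(Z_\pm)=g(o)+\tfrac14\sum_i(\alpha_i\pm\beta_i)^{\T}Q(\alpha_i\pm\beta_i).
\]
The difference of these two values is $\sum_i\alpha_i^{\T}Q\beta_i$.
\end{proof}

For $\xi\in K$, let us write
\[
R(\xi):=2\sum_{j=0}^{h-1}d^{\T}(\phi+\psi_j).
\]

\begin{lemma}\label{lem:path}
For every $s$-$t$ path $P$ there is a point $\xi_P\in K$ with $\phi(\xi_P)=P$ and $|C(P)-\Lambda(\xi_P)|\leq R(\xi_P)$.
\end{lemma}
\begin{proof}
List the vertices of $P$ as $v_0,\ldots,v_{2^h}$, repeating $t$ at the end if necessary.
At level $j$, take the chain of splits $(v_i,v_{i+2^{j-1}},v_{i+2^j})$, where $i<2^h$ is a multiple of $2^j$.
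Let $x^j_\mu$ count the occurrences of $\mu$ in this chain. Let $y^j_\mu$ and $z^j_\mu$ be the sums of the corresponding left and right subpaths of $P$.
This defines a point of $K$ with $\phi=P$.
Every pair of distinct arcs of $P$ is separated by exactly one of the chosen splits.
So $C(P)-\Lambda(\xi_P)$ is the sum of all remainders.
By Lemma \ref{lem:signs}, the remainders at level $j$ add up to at most $2d^{\T}(\phi+\psi_{j-1})$ in absolute value.
\end{proof}

A general point of $K$ is not assumed to come from a distribution on paths.
The flow assigned to a half may depend on the split above it, and only the sum in \eqref{eq:K3} is passed to the next level.
The next result shows that this loss of information is harmless, because at each level it amounts to the difference between two distributions on paths with the same mean.

\begin{proposition}\label{prop:key}
Every $\xi\in K$ satisfies $\psi_j\in F_{(s,t)}$ for all $j$, and
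\[
|\Lambda(\xi)-c'^{\T}\phi|\leq R(\xi)+(2h+1)\,d^{\T}\phi .
\]
\end{proposition}
\begin{proof}
We refine $(s,t)$ at random. Let $S_h$ be the chain with the single segment $(s,t)$.
Given $S_j$ with $j\geq1$, every entry $\sigma$ independently selects one of its splits $\mu$ with probability $x^j_\mu/X^j_\sigma$.
Let $M_j$ be the chain of selected splits, and $S_{j-1}$ the chain of their halves.
By \eqref{eq:K2}, \eqref{eq:K3} and induction, the expected number of occurrences of $\sigma$ in $S_j$ is $X^j_\sigma$, and that of $\mu$ in $M_j$ is $x^j_\mu$.
In particular, we never divide by zero.
Moreover, $\psi_j$ is the mean of the $s$-$t$ path formed by the reference paths of $S_j$, so $\psi_j\in F_{(s,t)}$.

Whenever the denominator is positive, put $\bar y^j_\mu=y^j_\mu/x^j_\mu$, $\bar z^j_\mu=z^j_\mu/x^j_\mu$ and $\bar Y^j_\sigma=Y^j_\sigma/X^j_\sigma$.
Terms with zero denominator are omitted from the sums below.
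For a sequence of vectors, let $\crs(a_1,\ldots,a_r)=\sum_{i\neq i'}a_i^{\T}Qa_{i'}$. Then
\begin{equation}\label{eq:cross}
g(a_1+\cdots+a_r)=\crs(a_1,\ldots,a_r)+\sum_ig(a_i).
\end{equation}
For independent random vectors, the expectation of $\crs$ is its value at their means. Define
\[
\kappa_j=\E\,\crs\bigl(\bar Y^j_\sigma:\ \sigma\in S_j\bigr),\qquad
\kappa'_j=\E\,\crs\bigl(\bar y^j_\mu,\bar z^j_\mu:\ \mu\in M_j\bigr),
\]
where the second sequence has two entries for each split.

We first compare $\kappa'_j$ with $\kappa_j$.
Given $S_j$, the vectors $\bar y^j_\mu+\bar z^j_\mu$ selected by its entries are independent, and by \eqref{eq:K2} their means are the vectors $\bar Y^j_\sigma$.
Thus the interactions between different entries of $M_j$ contribute exactly $\kappa_j$ to $\kappa'_j$. It follows that
\[
\kappa'_j-\kappa_j=2\sum_\mu x^j_\mu(\bar y^j_\mu)^{\T}Q\bar z^j_\mu
=\Lambda_j+2\,\E\sum_{\mu\in M_j}(\bar y^j_\mu-W_{\mu^-})^{\T}Q(\bar z^j_\mu-W_{\mu^+}).
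\]
We apply Lemma \ref{lem:signs} to every outcome of $M_j$ and obtain
\begin{equation}\label{eq:step1}
|\kappa'_j-\kappa_j-\Lambda_j|\leq2d^{\T}(\phi+\psi_{j-1}).
\end{equation}

Next we compare $\kappa'_j$ with $\kappa_{j-1}$.
For each $\mu$ with $x^j_\mu>0$, fix a distribution on the paths of $\mu^-$ with mean $\bar y^j_\mu$, and one on the paths of $\mu^+$ with mean $\bar z^j_\mu$.
For a segment $\sigma$ with $X^{j-1}_\sigma>0$, let $\mathcal D_\sigma$ be the mixture of the distributions of all halves equal to $\sigma$, with weights $x^j_\mu/X^{j-1}_\sigma$.
By \eqref{eq:K3}, this is a probability distribution with mean $\bar Y^{j-1}_\sigma$.
We build two random $s$-$t$ paths.
For $P$, draw $M_j$ and fill each half independently from its own distribution.
For $P'$, draw $S_{j-1}$ and fill each entry $\sigma$ independently from $\mathcal D_\sigma$.
Both paths have mean $\phi$.
By \eqref{eq:cross},
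\[
\E g(P)=\kappa'_j+J,\qquad \E g(P')=\kappa_{j-1}+J,\qquad\text{where }
J=\sum_\sigma X^{j-1}_\sigma\,\E_{Z\sim\mathcal D_\sigma}\,g(Z).
\]
The term $J$ cancels, and \eqref{eq:close} gives
\begin{equation}\label{eq:step2}
|\kappa_{j-1}-\kappa'_j|\leq2d^{\T}\phi .
\end{equation}

It remains to look at the two ends. Clearly $\kappa_h=0$.
By \eqref{eq:K4}, all entries of $S_0$ are short and have $\bar Y^0_\sigma=E_\sigma$.
Their sum is a random $s$-$t$ path $P_0$ with mean $\phi$.
Since $Q$ has zero diagonal, $\E g(P_0)=\kappa_0+(c-c')^{\T}\phi$, and this number is at most $d^{\T}\phi$ in absolute value.
Summing \eqref{eq:step1} and \eqref{eq:step2} over $j$ gives $|\kappa_0-\sum_j\Lambda_j|\leq R(\xi)+2h\,d^{\T}\phi$.
The result follows, because $\Lambda(\xi)-c'^{\T}\phi=\sum_j\Lambda_j+(c-c')^{\T}\phi$.
\end{proof}

\section{Algorithms for the QSPP on DAGs}\label{sec:alg}

Our algorithms fit a vector $\widehat c$ to $\Lambda$ instead of $C$. This can be done by linear programming.
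Indeed, write $K=\{\xi\geq0: B\xi=b\}$.
By duality, $a^{\T}\xi\leq\eta$ holds on $K$ if and only if there is a vector $\pi$ with $B^{\T}\pi\geq a$ and $b^{\T}\pi\leq\eta$.
If $a$ depends affinely on $\widehat c$, then this is a linear system of polynomial size in $(\widehat c,\eta,\pi)$.

\subsection{Additive errors}

We can now state our main result. Note that Algorithm \ref{alg:main} neither needs nor computes $\delta$.

\begin{algorithm}[ht]
\caption{\sc Nearly-linearize-QSPP}\label{alg:main}
\begin{algorithmic}
\State \textbf{Input:} A QSPP instance $\mathcal I=(G,s,t,c,Q)$ on a DAG.
\State \textbf{Output:} A vector $\widehat c$ and an $s$-$t$ path $\widehat P$.
\State Choose reference paths, and construct $K$ and $\Lambda$.
\State $\widehat c\leftarrow$ a vector that minimizes $\max_{\xi\in K}|\Lambda(\xi)-\widehat c^{\,\T}\phi(\xi)|$
\State $\xi^*\leftarrow$ a minimizer of $\Lambda$ over $K$
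\State Decompose the flow $\phi(\xi^*)$ into at most $m$ paths.
\State $\widehat P\leftarrow$ a path of this decomposition with the smallest cost $C$
\State \Return $\widehat c$ and $\widehat P$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
For every QSPP instance on a DAG, the algorithm {\sc Nearly-linearize-QSPP} runs in polynomial time, and its output satisfies
\[
\max_P|C(P)-\widehat c^{\,\T}P|\leq(10h+1)\,\delta\qquad\text{and}\qquad C(\widehat P)\leq\OPT+(10h+2)\,\delta .
\]
\end{theorem}
\begin{proof}
The algorithm solves two linear programs of polynomial size.
Let $c'$ have error $\delta$, and let $d$ be $\delta$ on the arcs leaving $s$ and zero elsewhere.
Then \eqref{eq:close} holds, and $d^{\T}x=\delta$ on $F_{(s,t)}$. Hence $R(\xi)=4h\delta$ on $K$.
By Lemma \ref{lem:path} and Proposition \ref{prop:key}, all $s$-$t$ paths $P$ and all $\xi\in K$ satisfy
\[
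|C(P)-\Lambda(\xi_P)|\leq4h\delta,\qquad |\Lambda(\xi)-c'^{\T}\phi(\xi)|\leq(6h+1)\delta .
\]
By its choice, $\widehat c$ also satisfies the second inequality. Taking $\xi=\xi_P$ proves the first claim.

Let $P^*$ be an optimal path. The cost of $\widehat P$ is at most the weighted average of the costs in the decomposition. Therefore
\[
C(\widehat P)\leq c'^{\T}\phi(\xi^*)+\delta\leq\Lambda(\xi^*)+(6h+2)\delta\leq\Lambda(\xi_{P^*})+(6h+2)\delta\leq\OPT+(10h+2)\delta.\qedhere
\]
\end{proof}

An instance is \emph{adjacent} if $q_{ef}=0$ unless one of the arcs $e,f$ starts where the other ends.
On DAGs such instances are solvable in polynomial time \cite{Rostami15,HS18}, although they may be far from linearizable.
Let $\delta_{\rm adj}$ be the minimum of $\max_P|C(P)-C'(P)|$ over the cost functions $C'$ of adjacent instances on $G$. Clearly $\delta_{\rm adj}\leq\delta$.

\begin{corollary}\label{cor:adj}
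Let $h'=\lceil\log_2(\ell+1)\rceil$. For every QSPP instance on a DAG, one can find in polynomial time an adjacent instance with $\max_P|C(P)-C'(P)|\leq(10h'+1)\delta_{\rm adj}$, and a path of cost at most $\OPT+(10h'+2)\delta_{\rm adj}$.
\end{corollary}
\begin{proof}
We use the auxiliary graph from \cite{Rostami15}. Its vertices are $s$, $t$ and the arcs of $G$.
It has an arc $(s,e)$ if $e$ leaves $s$, an arc $(e,t)$ if $e$ enters $t$, and an arc $(e,f)$ if $f$ starts where $e$ ends.
This graph is acyclic. Its $s$-$t$ paths correspond to those of $G$ and have one more arc.
The linear functions on these paths are exactly the cost functions of adjacent instances on $G$.
Replacing each variable $x_e$ by the sum of the variables of the arcs entering $e$ turns $C$ into the cost function of a QSPP instance on the auxiliary graph. Now apply Theorem \ref{thm:main}.
\end{proof}

\subsection{Relative errors}

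The number $\delta$ may be determined by very expensive paths, which play no role in the optimization.
We now allow the error of a path to grow with its cost.
Expensive reference paths would then spoil the bound $R(\xi)$, so we improve them iteratively.
After scaling, we assume that $c$ and $Q$ are integral.

\begin{theorem}\label{thm:rel}
Let a QSPP instance on a DAG and a rational number $0<\varepsilon\leq1/(63h)$ be given. Suppose that there exists a vector $c'$ with
\begin{equation}\label{eq:rel}
|C(P)-c'^{\T}P|\leq\varepsilon\,c'^{\T}P\qquad\text{for every $s$-$t$ path }P.
\end{equation}
Then one can find in polynomial time a path of cost at most $(1+54h\varepsilon)\,\OPT$.
\end{theorem}
\begin{proof}
By \eqref{eq:rel}, both $c'$ and $C$ are nonnegative on the $s$-$t$ paths.
Put $\theta=9h\varepsilon\leq1/7$ and $\rho=(1+\theta)/(1-\theta)\leq4/3$.
We maintain a vector $\widehat c$ and a number $\Gamma>0$ such that
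\begin{equation}\label{eq:inv}
|\widehat c^{\,\T}x-c'^{\T}x|\leq\tfrac13c'^{\T}x+\Gamma\qquad\text{for all }x\in F_{(s,t)}.
\end{equation}
This holds initially for $\widehat c=0$ and $\Gamma=1+\sum_{e,f}|q_{ef}|+\sum_e|c_e|$, since $\frac23c'^{\T}P\leq C(P)$.

In one round, we take shortest paths with respect to $\widehat c$ as reference paths, and construct $\Lambda$.
For $\xi\in K$ we have $Y^j_\sigma\in X^j_\sigma F_\sigma$, and so $\widehat c^{\,\T}\psi_j\leq\widehat c^{\,\T}\phi$.
Now \eqref{eq:inv} gives $c'^{\T}\psi_j\leq2c'^{\T}\phi+3\Gamma$.
With $d=\varepsilon c'$ we get $R(\xi)\leq6h\varepsilon(c'^{\T}\phi+\Gamma)$.
Hence, by Proposition \ref{prop:key}, the vector $\widetilde c=c'$ satisfies
\begin{equation}\label{eq:fit}
|\Lambda(\xi)-\widetilde c^{\,\T}\phi(\xi)|\leq\theta\bigl(\widetilde c^{\,\T}\phi(\xi)+\Gamma\bigr)\qquad\text{for all }\xi\in K.
\end{equation}
We find some solution $\widetilde c$ of \eqref{eq:fit} by linear programming.
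The number $\Lambda(\xi_P)+\Gamma$ lies between $1-\theta$ and $1+\theta$ times $\widetilde c^{\,\T}P+\Gamma$, and the same holds for $c'$. Thus
\begin{equation}\label{eq:ratio}
\rho^{-1}(c'^{\T}P+\Gamma)\leq\widetilde c^{\,\T}P+\Gamma\leq\rho\,(c'^{\T}P+\Gamma)\qquad\text{for every $s$-$t$ path }P.
\end{equation}
It follows that \eqref{eq:inv} holds for $\widetilde c$ and $\Gamma/3$, with which we start the next round.
We stop after a round with $\Gamma\leq1/100$. There are polynomially many rounds.
Each linear program depends on the previous vector only through the reference paths, so all encoding lengths remain polynomial.

Let $\widehat P$ be a shortest path for the last vector $\widetilde c$, and let $P^*$ be optimal.
From \eqref{eq:ratio} we get $c'^{\T}\widehat P+\Gamma\leq\rho^2(c'^{\T}P^*+\Gamma)$.
Using \eqref{eq:rel}, $\varepsilon\leq\theta/9$ and $\rho^2-1\leq49\theta/9$, we obtain
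\[
C(\widehat P)\leq\frac{1+\varepsilon}{1-\varepsilon}\,\rho^2\,\OPT+(1+\varepsilon)(\rho^2-1)\Gamma\leq(1+5.9\theta)\OPT+0.1\theta .
\]
If $\OPT\geq1$, then this is at most $(1+6\theta)\OPT$. If $\OPT=0$, then $C(\widehat P)=0$ by integrality.
\end{proof}

Under the complexity assumption of Theorem \ref{thm:hard}, this ratio cannot be improved to $1+\varepsilon(\log_2n)^{1-\gamma}$.
To see this, add the constant $8k^\alpha/\varepsilon$ to all path costs in Section \ref{sec:sp}.
The nonnegative vector from the proof of Lemma \ref{lem:gap}, increased by the same constant, satisfies \eqref{eq:rel} when the formula is satisfiable.
The improved ratio would give the additive error $8k^\alpha(\log_2n)^{1-\gamma}<D-1$.

Our last result is a case that can be solved exactly. It only requires the optimality gaps of the paths to be roughly linear.

\begin{corollary}\label{cor:exact}
A QSPP instance on a DAG is solvable in polynomial time if there exists a vector $c'$ with
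\[
|C(P)-\OPT-c'^{\T}P|\leq\frac{c'^{\T}P}{63h}\qquad\text{for every $s$-$t$ path }P.
\]
\end{corollary}
\begin{proof}
We maintain an integer $\lambda\leq\OPT$, starting from $-\sum_{e,f}|q_{ef}|-\sum_e|c_e|$.
The costs $C-\lambda$ satisfy \eqref{eq:rel} for $\varepsilon=1/(63h)$ and the linear function $c'^{\T}P+\OPT-\lambda$.
By Theorem \ref{thm:rel}, we find a path $P$ with
\[
\OPT-\lambda\leq C(P)-\lambda\leq2(\OPT-\lambda).
\]
If $C(P)=\lambda$, then $P$ is optimal. Otherwise we increase $\lambda$ by $\lceil(C(P)-\lambda)/2\rceil$.
This preserves $\lambda\leq\OPT$ and at least halves the integer $\OPT-\lambda$.
\end{proof}

Every linearizable instance satisfies the condition of Corollary \ref{cor:exact}.
If a linearizable instance has a unique optimal path, then all other paths have a positive gap, and the same vector $c'$ works for every sufficiently small perturbation of $(c,Q)$.
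The class is therefore full-dimensional on every DAG.

\section{Conclusion}

In this paper, we determine almost exactly how well a QSPP instance on a DAG can be linearized in polynomial time.
In Theorem \ref{thm:main}, we find arc weights whose error is within a factor $10\lceil\log_2\ell\rceil+1$ of the best possible, and a path whose excess cost is of the same order.
In Theorem \ref{thm:hard}, we show that the factor $(\log n)^{1-\gamma}$ is out of reach for both tasks, unless NP has randomized quasi-polynomial algorithms.
For the weights, no finite factor is possible on digraphs with cycles unless P=NP, see Proposition \ref{prop:cycles}.

The same model handles the distance to the adjacent QSPP and relative errors, see Corollary \ref{cor:adj} and Theorem \ref{thm:rel}.
It also extends the linearizable instances to a full-dimensional polynomially solvable class, see Corollary \ref{cor:exact}.
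Our proofs use that the costs are quadratic. We do not know whether a logarithmic factor can be achieved in polynomial time for the costs of higher order studied in \cite{Cela25}.

\end{document}
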